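\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\renewenvironment{proof}{\noindent{\bf Proof.}}{~~$\Box$\medskip}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{corl}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfnt}[thrm]{Definition}
\newtheorem{remk}[thrm]{Remark}
\newtheorem{exa}[thrm]{Example}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CG}{\mathbb{C}_\Gamma}
\newcommand{\oC}{\overline{C}_\Gamma}
\newcommand{\uC}{\underline{C}_\Gamma}

\begin{document}
\title{\bf On the existence and the pointwise bounds of copulas with given values on a sublattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a sublattice of $[0,1]^d$ containing $\bz$ and $\bo$. We prove that a function on $L$ extends to a $d$-copula if and only if it lies between the Fr\'echet--Hoeffding bounds, is $1$-Lipschitz, and gives nonnegative volume to every box in $L$, where a box may have oblique edges. Sklar's extension theorem and the interpolation theorem for tracks are the cases of a product and of a chain. For closed $L$, we give exact variational formulas for the pointwise supremum and infimum of all extensions. If $L$ has breadth $k$, these coincide with the bounds of the $(k+1)$-increasing quasi-copulas having the same values on $L$, and $k+1$ cannot in general be replaced by $k$.

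{\it Keywords:} Copula, Quasi-copula, Sublattice, Curvilinear section, Best-possible bounds
\end{abstract}

\section{Introduction}

A model for several risks needs a description of their dependence, and copulas~\cite{N06,S59} provide one that is free of the marginal distributions. Often the copula is known on only a part of its domain, for instance from the prices of multi-asset options or from the law of a maximum~\cite{LP17,T11}. Two questions then arise: does a copula with the given values exist, and what values can it take elsewhere?

For quasi-copulas, Tankov~\cite{T11} and Lux and Papapantoleon~\cite{LP17} found the best-possible bounds when values are prescribed on any compact set. In the plane these bounds are sometimes copulas~\cite{BJV12,T11}, but in general they are not sharp for copulas. Bartl et al.~\cite{BKLP22} gave a counterexample, together with a duality theorem for arbitrary sets in which the dual variables must satisfy an inequality at every point of the space.

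Two classical theorems settle the existence question by elementary conditions in every dimension. The first is Sklar's theorem that a subcopula, whose domain is a product set, extends to a copula~\cite{S96}. The second says that a quasi-copula agrees with a copula on each increasing track. This property was the original definition of a quasi-copula~\cite{ANS93}. It was derived from the Lipschitz condition by Genest et al.~\cite{GQRS99} for $d=2$ and by Cuculescu and Theodorescu~\cite{CT01} for all $d$, and Ansari~\cite{A26} has recently found a short proof. As for sharp bounds in the bivariate case, Carley~\cite{C02} treated finite subcopulas, Kokol Bukov\v{s}ek et al.~\cite{KMS24} expressed the supremum for a given diagonal section through a total variation, and Ouyang, Sun and Zhang~\cite{OSZ24} did so for a given curvilinear section. The last of these papers is our starting point.

Product sets and increasing curves are both closed under coordinatewise minima and maxima. The aim of this paper is to answer both questions for every set with this property that contains $\bz$ and $\bo$, in every dimension. Section~\ref{Sec-Pre} collects the notions that we need. In Section~\ref{Sec-Ex} we prove an extension theorem that contains the two classical ones. Section~\ref{Sec-Formula} gives exact variational formulas for the pointwise supremum and infimum of all extensions, and recovers the formula of~\cite{OSZ24}. In Section~\ref{Sec-Coin} we determine how much monotonicity must be imposed on quasi-copulas to guarantee that their bounds are those of copulas.

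\section{Preliminaries}\label{Sec-Pre}

In this section, we fix the terminology for (quasi-)copulas and sublattices. Throughout, $d\geq2$. The order $\leq$ and the operations $\wedge$, $\vee$ and $(\cdot)^+$ act coordinatewise, and $u<v$ means $u\leq v$ and $u\neq v$. We write $\|u\|=\sum_i|u_i|$ and $(u,v]=\prod_i(u_i,v_i]$. Lebesgue measure on the line is denoted by $|\cdot|$.

\begin{dfnt}\cite{N06}
A \emph{copula} is the distribution function on $[0,1]^d$ of a random vector whose coordinates are uniform on $[0,1]$. A \emph{quasi-copula} is a function $Q\colon[0,1]^d\to[0,1]$ such that:\\
(Q1) $Q(u)=0$ if some $u_i=0$, and $Q(u)=u_i$ if $u_j=1$ for all $j\neq i$;\\
(Q2) $0\leq Q(v)-Q(u)\leq\|v-u\|$ whenever $u\leq v$.
\end{dfnt}

Every copula is a quasi-copula, and every quasi-copula lies between the Fr\'echet--Hoeffding bounds $W(u)=(\sum_iu_i-d+1)^+$ and $M(u)=\min_iu_i$. The copulas form a convex set that is compact in the uniform norm.

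\begin{dfnt}
A \emph{sublattice} is a set $L\subseteq[0,1]^d$ that contains $\bz$ and $\bo$ and is closed under $\wedge$ and $\vee$. For $n\geq1$, an \emph{$n$-box} $R$ in $L$ consists of a point $y$ and nonzero vectors $v^1,\dots,v^n\geq\bz$ with pairwise disjoint supports, called its \emph{edges}, such that $y-\sum_{j\in J}v^j\in L$ for all $J\subseteq\{1,\dots,n\}$. Its \emph{volume} with respect to $\Gamma\colon L\to\mathbb{R}$ is
\[
V_\Gamma(R)=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{\#J}\,\Gamma\Big(y-\sum_{j\in J}v^j\Big).
\]
The \emph{breadth} of $L$ is the largest $n$ for which there is an $n$-box in $L$.
\end{dfnt}

The breadth lies between $1$ and $d$, and it is $1$ exactly when $L$ is a chain. We denote by $\CG$ the set of all copulas that agree with $\Gamma$ on $L$.

\begin{exa}
A product of $d$ subsets of $[0,1]$, each containing $0$ and $1$, is a sublattice. So is the solution set of any system of inequalities $\phi(u_i)\leq\psi(u_j)$ with increasing $\phi$ and $\psi$, once $\bz$ and $\bo$ are added. Examples are increasing curves, the surfaces $\{u_2=\phi(u_1)\}$ in $[0,1]^3$, and the set $\{u_1\leq\dots\leq u_d\}$. The values of a copula on this last set describe the joint law of the running maxima $\max_{i\leq j}X_i$, $j=1,\dots,d$.
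\end{exa}

The following classes were introduced, under the name of $k$-dimensionally increasing quasi-copulas, by Arias-Garc\'{\i}a, Mesiar and De Baets.

\begin{dfnt}\cite{AMD17}
A quasi-copula $Q$ is \emph{$k$-increasing} if $V_Q(R)\geq0$ for every $n$-box $R$ in $[0,1]^d$ with $n\leq k$ whose edges are parallel to the coordinate axes.
\end{dfnt}

For $k=1$ these are all quasi-copulas. For $k=2$ they are the supermodular ones, such as $W$, and for $k\geq d$ they are the copulas.

A quasi-copula $Q$ defines a finitely additive signed set function $\mu_Q$ on finite unions of rectangles $(u,v]$, with $\mu_Q((\bz,u])=Q(u)$. A set of the form $(\bz,u]\setminus\bigcup_{j=1}^m(\bz,u^j]$ with $0\leq m\leq n$ is said to have \emph{order $n$}. The intersection of sets of orders $n$ and $n'$ has order $n+n'$.

\begin{lemm}\label{lemm-order}
If $Q$ is $k$-increasing, then $\mu_Q(S)\geq0$ for every set $S$ of order $k$, and $V_Q(R)\geq0$ for every $n$-box $R$ with $n\leq k$.
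\end{lemm}
\begin{proof}
Split $(a,b]\setminus(\bz,u]$ according to the first coordinate in which a point exceeds $u$. Each piece is a rectangle with at most one more nonzero lower endpoint than $(a,b]$. Hence $S$ is a finite disjoint union of nonempty rectangles with at most $k$ nonzero lower endpoints. By (Q1), the mass of such a rectangle is either a value of $Q$ or the volume of a box with at most $k$ axis-parallel edges, so it is nonnegative. Finally, inclusion--exclusion gives $V_Q(R)=\mu_Q\big((\bz,y]\setminus\bigcup_j(\bz,y-v^j]\big)$.
\end{proof}

We now set up a concrete form of Birkhoff's representation of distributive lattices~\cite{B67}. Let $L$ be a (topologically) closed sublattice. For $t\in[0,1]$, let $\gamma_i(t)$ be the least $z\in L$ with $z_i\geq t$, and put $\gamma(u)=\bigvee_i\gamma_i(u_i)$. Each $\gamma_i$ is increasing, so these maps are Borel. For $z\in L$ we have
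\begin{equation}\label{eq-adj}
\gamma_i(t)\leq z\iff t\leq z_i,\qquad\quad \gamma(u)\leq z\iff u\leq z.
\end{equation}
Thus $\gamma(u)$ is the least point of $L$ above $u$, and $\gamma$ preserves joins. We call the points $\gamma_i(t)$ \emph{primes}. By \eqref{eq-adj}, a prime that lies below $z\vee z'$, where $z,z'\in L$, lies below $z$ or below $z'$.

The \emph{corners} of $y\in L$ are the maximal elements of $\{\gamma_1(y_1),\dots,\gamma_d(y_d)\}$. They form an antichain $\partial y$ whose join is $y$.

\begin{lemm}\label{lemm-corner}
Let $L$ be a closed sublattice.
\begin{itemize}
\item[\rm(i)] If $y$ is the join of primes $p_1,\dots,p_m$, then its corners are the maximal elements among them. In particular, the corners of $\gamma(u)$ are the maximal elements among the $\gamma_i(u_i)$.
\item[\rm(ii)] Let $L'\subseteq L$ be a finite sublattice with associated maps $\gamma_i',\gamma',\partial'$. Then $\gamma'\circ\gamma_i=\gamma_i'$, $\gamma'\circ\gamma=\gamma'$, and $\partial'\gamma'(y)\subseteq\gamma'(\partial y)$ for all $y\in L$.
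\end{itemize}
\end{lemm}
\begin{proof}
(i) Each corner lies below some $p_l$, and each $p_l$ lies below some corner. The claim follows because the corners form an antichain.

(ii) The two identities follow from \eqref{eq-adj}. Hence $\gamma'(y)$ is the join of the primes $\gamma'(p)$ of $L'$, $p\in\partial y$, and (i) applies.
\end{proof}

\section{Characterization for $\CG$ to be nonempty}\label{Sec-Ex}

In this section, we prove the extension theorem. The sublattice need not be closed.

\begin{thrm}\label{thrm-ext}
Let $L$ be a sublattice and $\Gamma\colon L\to\mathbb{R}$. Then $\CG\neq\emptyset$ if and only if the following conditions hold:
\begin{itemize}\setlength{\itemindent}{10pt}
\item[\rm(E1)] $W(u)\leq\Gamma(u)\leq M(u)$ for all $u\in L$;
\item[\rm(E2)] $\Gamma(v)-\Gamma(u)\leq\|v-u\|$ for all $u,v\in L$ with $u\leq v$;
\item[\rm(E3)] $V_\Gamma(R)\geq0$ for every box $R$ in $L$.
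\end{itemize}
\end{thrm}

By \eqref{eq-adj}, prescribing the copula of $X$ on a closed $L$ amounts to prescribing the law of $Y=\gamma(X)$. On a track, $Y$ encodes a maximum. The proof in~\cite{A26} first decides which coordinate attains this maximum and then places the other coordinates below it. We follow the same plan, but $Y$ now has several corners, and each of them must be attained. We need two lemmas.

Let $L$ be finite, and let $\mathcal{P}$ be the set of its nonzero primes. By M\"obius inversion, there is a unique signed measure $\nu$ on $L$ with $\nu\{y: y\leq z\}=\Gamma(z)$ for all $z\in L$. For $p\in\mathcal{P}$ and $x\in[0,1]^d$, put
\[
\kappa(p)=\nu\{y: p\in\partial y\},\qquad
\lambda_x(p)=\sum_{i=1}^d\big|\{t\in(0,x_i]:\gamma_i(t)=p\}\big|,\qquad \lambda=\lambda_{\bo}.
\]
Let $p^-$ be the join of all $z\in L$ with $z\not\geq p$. Since $p$ is prime, a point $z\in L$ satisfies $z\not\geq p$ if and only if $z\leq p^-$.

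\begin{lemm}\label{lemm-nu}
Let $L$ be finite of breadth $k$, and let $\Gamma$ satisfy {\rm(E1)--(E3)}. Then:
\begin{itemize}
\item[\rm(i)] each $y\neq\bz$ in $L$ has at most $k$ corners, and the fibre $F_y=\{u\in(\bz,\bo]:\gamma(u)=y\}$ has order $k$;
\item[\rm(ii)] $\nu$ is a probability measure, and $\nu\{y:y_i\leq t\}\leq t$ for all $i$ and all $t\in[0,1]$;
\item[\rm(iii)] $\kappa(p)\leq\lambda(p)$ for all $p\in\mathcal{P}$.
\end{itemize}
\end{lemm}
\begin{proof}
(i) For $p\in\partial y$, put $y^p=y\wedge p^-$. Then $y^p<y$, and $y^p$ lies above all the other corners. Hence $y^p\vee y^q=y$ for distinct corners $p$ and $q$, \emph{i.e.}, the vectors $y-y^p$ have disjoint supports. They are the edges of a box $R_y$ whose vertices are $y$ and the meets of the $y^p$. These lie in $L$, so $\#\partial y\leq k$. Each $z<y$ in $L$ fails to lie above some corner $p$, and then $z\leq y^p$. Therefore $F_y=(\bz,y]\setminus\bigcup_{p\in\partial y}(\bz,y^p]$.

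(ii) For the same reason, inclusion--exclusion gives $\nu(y)=V_\Gamma(R_y)\geq0$ for $y\neq\bz$. By (E1), $\nu(\bz)=0$ and $\nu(L)=1$. If $z$ is the greatest point of $L$ with $z_i\leq t$, then $\nu\{y:y_i\leq t\}=\Gamma(z)\leq t$.

(iii) If $p\in\partial y$, then the other corners of $y$ lie below $p^-$. Hence
\begin{equation}\label{eq-sandwich}
\{y:p\in\partial y\}\subseteq\{y:y\leq p\vee p^-\}\setminus\{y:y\leq p^-\}.
\end{equation}
If $p_i^-<t\leq p_i$, then $\gamma_i(t)\leq p$ and $\gamma_i(t)\not\leq p^-$ by \eqref{eq-adj}. Thus
\begin{equation}\label{eq-label}
\gamma_i(t)=p\quad\text{for }p_i^-<t\leq p_i.
\end{equation}
Now (E2) yields $\kappa(p)\leq\Gamma(p\vee p^-)-\Gamma(p^-)\leq\sum_i(p_i-p_i^-)^+\leq\lambda(p)$.
\end{proof}

The second lemma constructs the copulas for all three main formulas of the paper, so it also controls the value at a point $x\in[0,1]^d$. The $i$-th coordinates of $x$ and of the points of $L$ cut $(0,1]$ into intervals $(s,t]$. We call them the \emph{slots} of coordinate $i$, and regard slots of different coordinates as distinct. The map $\gamma_i$ is constant on each slot of coordinate $i$, and its value is the \emph{label} of the slot. The slot is \emph{low} if it lies in $(0,x_i]$, and \emph{high} otherwise. The slots with label $p$ have total length $\lambda(p)$, and the low ones among them have total length $\lambda_x(p)$.

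All probability spaces below are atomless.

\begin{lemm}\label{lemm-slot}
Let $L$ be finite and let $\Gamma$ satisfy {\rm(E1)--(E3)}. Let $Y$ have law $\nu$, let $K$ be an event, and let $\mathcal{S}$ be a random set of slots. Suppose that:
\begin{itemize}
\item[\rm(a)] $\PP(c\in\mathcal{S})\leq|c|$ for every slot $c$;
\item[\rm(b)] the join of the labels of the slots in $\mathcal{S}$ is $Y$;
\item[\rm(c)] on $K$ all slots in $\mathcal{S}$ are low, and $\PP(Y_i\leq t)+\PP(K,\,Y_i>t)\leq t$ for all $i$ and all $t\in[x_i,1]$.
\end{itemize}
Then there is $C\in\CG$ with $\PP(K)\leq C(x)\leq\PP(\text{all slots in $\mathcal{S}$ are low})$.
\end{lemm}
\begin{proof}
Fix $i$. Put $Z_i=\min\{Y_i,x_i\}$ on $K$ and $Z_i=Y_i$ elsewhere. By Lemma~\ref{lemm-nu}(ii) and (c), $\PP(Z_i\leq t)\leq t$ for all $t\in[0,1]$. By (b), (c) and \eqref{eq-adj}, every slot of coordinate $i$ in $\mathcal{S}$ lies in $(0,Z_i]$. Let $A_i$ be the largest left endpoint of these slots, or $0$ if there is none. Then $J_i=(A_i,Z_i]$ is almost surely a nonempty union of slots. We claim that
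\[
\PP(J_i\subseteq(s,t])\leq t-s\qquad(0\leq s<t\leq1).
\]
For $s=0$ this is the bound on $Z_i$. For $s>0$ the event forces $A_i>0$, so $\mathcal{S}$ contains a slot of coordinate $i$ lying in $(s,t]$, and the claim follows from (a).

Splitting a union $U$ of slots into maximal intervals, we obtain $\PP(J_i\subseteq U)\leq|U|$. By the fractional form of Hall's theorem, there are numbers $\pi(J,c)\geq0$, indexed by the values $J$ of $J_i$ and the slots $c\subseteq J$ of coordinate $i$, such that
\[
\sum_c\pi(J,c)=\PP(J_i=J),\qquad \sum_J\pi(J,c)\leq|c|.
\]
The last inequalities are equalities, since both sides sum to $1$. Given $(Y,1_K,\mathcal{S})$, choose $c$ with probability proportional to $\pi(J_i,c)$, and then choose $X_i$ uniformly in $c$. Thus $X_i$ is uniform on $[0,1]$ and $X_i\in J_i$.

Do this for every $i$, and let $C$ be the copula of $X$. We have $X\leq Y$, and $\gamma_i(X_i)$ lies above the label of every slot of coordinate $i$ in $\mathcal{S}$. By (b), $\gamma(X)=Y$, and so $C(z)=\PP(Y\leq z)=\Gamma(z)$ for $z\in L$. Finally, $X\leq x$ on $K$, while $X\not\leq x$ whenever $\mathcal{S}$ contains a high slot.
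\end{proof}

\noindent{\bf Proof of Theorem~\ref{thrm-ext}.}
\emph{Necessity:} Conditions (E1) and (E2) hold for every quasi-copula, and (E3) follows from Lemma~\ref{lemm-order}.

\emph{Sufficiency:} First let $L$ be finite, and take $x=\bo$ and $K=\emptyset$. For each $p\in\mathcal{P}$, Lemma~\ref{lemm-nu}(iii) allows us to divide the event $\{p\in\partial Y\}$ among the slots with label $p$, so that a slot $c$ receives probability at most $|c|$. Put $c$ in $\mathcal{S}$ on the part that it receives. The labels in $\mathcal{S}$ are then the corners of $Y$, and Lemma~\ref{lemm-slot} shows that $\CG\neq\emptyset$.

In general, every finite subset of $L$ lies in a finite sublattice $L'\subseteq L$. The sets $\mathbb{C}_{\Gamma|L'}$ are nonempty, compact and directed downwards, so their intersection $\CG$ is nonempty.~~$\Box$\medskip

For a chain, (E3) says that $\Gamma$ is increasing, and we obtain the theorem of~\cite{CT01,GQRS99}. A subcopula satisfies (E1) and (E2), and the proof of Lemma~\ref{lemm-order} shows that it satisfies (E3). So we also obtain Sklar's extension theorem. Since each of the conditions involves at most $2^k$ points when $L$ has breadth $k$, we have the following consequence.

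\begin{corl}
A function on a sublattice of breadth $k$ extends to a copula if and only if its restriction to every set of at most $2^k$ points does.
\end{corl}

The description of quasi-copulas by tracks also extends to every $k$.

\begin{corl}\label{corl-k}
A quasi-copula is $k$-increasing if and only if it agrees with some copula on each sublattice of breadth at most $k$.
\end{corl}
\begin{proof}
Necessity follows from Lemma~\ref{lemm-order} and Theorem~\ref{thrm-ext}. For sufficiency, note that the vertices of an $n$-box, together with $\bz$ and $\bo$, form a sublattice of breadth $n$.
\end{proof}

\begin{remk}
Closure under just one of $\wedge$ and $\vee$ is not enough in Theorem~\ref{thrm-ext}. The function $W$ vanishes at $(\frac12,\frac12,1)$, $(\frac12,1,\frac12)$ and $(1,\frac12,\frac12)$. No copula does, since three events of probability $\frac12$ cannot be pairwise disjoint. Add $\bz$ and $\bo$ to these points, and close the set either under $\wedge$ or under $\vee$. Neither closure contains a $3$-box, so $W$ satisfies (E1)--(E3) on both.
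\end{remk}

\section{Representation of the pointwise bounds of $\CG$}\label{Sec-Formula}

In this section, we compute
\[
\oC(x)=\max_{C\in\CG}C(x)\qquad\text{and}\qquad\uC(x)=\min_{C\in\CG}C(x).
\]
From now on, $L$ is a closed sublattice and $\Gamma$ satisfies (E1)--(E3). Assuming that $L$ is closed loses nothing, since copulas are continuous.

Let $X$ have a copula in $\CG$, and let $\nu$ be the law of $Y=\gamma(X)$. Then $\nu\{y:y\leq z\}=\Gamma(z)$ for $z\in L$. These sets form a $\pi$-system that generates the Borel sets of $L$, so $\nu$ depends only on $\Gamma$. As in the finite case, we define for Borel sets $B\subseteq L$
\[
\kappa(B)=\int_L\#(\partial y\cap B)\,{\rm d}\nu(y),\qquad
\lambda_x(B)=\sum_{i=1}^d\big|\{t\in(0,x_i]:\gamma_i(t)\in B\}\big|.
\]
By Lemma~\ref{lemm-corner}(ii), the measures $\nu'$ and $\lambda_x'$ of a finite sublattice $L'\subseteq L$ are the images of $\nu$ and $\lambda_x$ under $\gamma'$. Moreover, the compactness argument in the proof of Theorem~\ref{thrm-ext}, with the extra constraint $C(x)\geq\theta$ or $C(x)\leq\theta$, gives
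\begin{equation}\label{eq-finite}
\oC(x)=\inf_{L'}\overline{C}_{\Gamma|L'}(x),\qquad \uC(x)=\sup_{L'}\underline{C}_{\Gamma|L'}(x).
\end{equation}

\begin{thrm}\label{thrm-sup}
Let $L$ be a closed sublattice, let $\Gamma$ satisfy {\rm(E1)--(E3)}, and let $x\in[0,1]^d$. Then $\oC(x)$ is the infimum of
\begin{align*}
\Phi(g,h)={}&\int_L\max\Big\{1-\sum_{p\in\partial y}g(p),\ \sum_{i=1}^dh_i(y_i)\Big\}{\rm d}\nu(y)\\
&+\int_Lg\,{\rm d}\lambda_x-\sum_{i=1}^d\int_0^1h_i(t)\,{\rm d}t
\end{align*}
over all bounded Borel functions $g\geq0$ on $L$ and all increasing functions $h_i\colon[0,1]\to\mathbb{R}$ that vanish on $[0,x_i]$.
\end{thrm}
\begin{proof}
\emph{Upper bound:} Let $X$ have copula $C\in\CG$, and let $Y=\gamma(X)$. Then
\begin{align*}
1_{\{X\leq x\}}\leq{}&\max\Big\{1-\sum_{p\in\partial Y}g(p),\ \sum_ih_i(Y_i)\Big\}\\
&+\sum_ig(\gamma_i(X_i))1_{\{X_i\leq x_i\}}-\sum_ih_i(X_i).
\end{align*}
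Indeed, if $X\leq x$, use the first entry of the maximum and Lemma~\ref{lemm-corner}(i). Otherwise use the second entry and $X\leq Y$. Taking expectations gives $C(x)\leq\Phi(g,h)$.

\emph{Equality for finite $L$:} Let $T_i=\{x_i\}\cup\{z_i:z\in L,\ z_i\geq x_i\}$. Maximize $\sigma(L)$ over all measures $\sigma\geq0$ on $L$ subject to
\begin{equation}\label{eq-LP}
\begin{aligned}
\sigma(y)&\leq\nu(y)&&(y\in L),\\
\sigma\{y:p\in\partial y\}&\leq\lambda_x(p)&&(p\in\mathcal{P}),\\
\sigma\{y:y_i>t\}&\leq t-\nu\{y:y_i\leq t\}&&(1\leq i\leq d,\ t\in T_i).
\end{aligned}
\end{equation}
The right-hand sides are nonnegative, so this linear program has an optimal solution $\sigma$. The last constraint then holds for all $t\in[x_i,1]$, because the sets in it change only at points of $T_i$.

Take $Y$ with law $\nu$ and an event $K$ with $\PP(K,\,Y=y)=\sigma(y)$. For each $p\in\mathcal{P}$, first divide $K\cap\{p\in\partial Y\}$ among the low slots with label $p$, as the second constraint permits. Then divide the rest of $\{p\in\partial Y\}$ among the unused lengths of all slots with label $p$, as $\kappa(p)\leq\lambda(p)$ permits. Lemma~\ref{lemm-slot} gives $\oC(x)\geq\sigma(L)$.

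The dual program has nonnegative variables $w(y)$, $g(p)$ and $a_{i,t}$ for the three groups of constraints. Put $g=0$ outside $\mathcal{P}$ and $h_i=\sum_ta_{i,t}1_{(t,1]}$. The dual constraints read
\[
w(y)+\sum_{p\in\partial y}g(p)+\sum_ih_i(y_i)\geq1\qquad(y\in L).
\]
Take the least admissible $w\geq0$, and use $t-\nu\{y_i\leq t\}=\nu\{y_i>t\}-(1-t)$. The dual objective then equals $\Phi(g,h)$. By linear programming duality, some pair $(g,h)$ satisfies $\Phi(g,h)=\sigma(L)\leq\oC(x)$.

\emph{Equality in general:} Let $(g',h)$ be optimal for a finite sublattice $L'\subseteq L$, and put $g=g'\circ\gamma'$. By Lemma~\ref{lemm-corner}(ii),
\[
\sum_{p\in\partial y}g(p)\geq\sum_{p'\in\partial'\gamma'(y)}g'(p').
\]
Since also $y\leq\gamma'(y)$, the value $\Phi(g,h)$ is at most the value of $(g',h)$ for $L'$, which is $\overline{C}_{\Gamma|L'}(x)$. Now \eqref{eq-finite} completes the proof.
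\end{proof}

For breadth at most $2$, the functions can be replaced by a set and a point.

\begin{thrm}\label{thrm-two}
If, in addition, $L$ has breadth at most $2$, then
\begin{equation}\label{eq-two}
\begin{aligned}
\oC(x)=\inf_{z,B}\Big\{&\nu\{y:y\leq z,\ \partial y\cap B=\emptyset\}+\lambda_x(B)\\
&+\sum_{i=1}^d\big(z_i-\nu\{y:y_i\leq z_i\}\big)\Big\},
\end{aligned}
\end{equation}
where $z\in[0,1]^d$ satisfies $z\geq x$, and $B\subseteq L$ is Borel.
\end{thrm}
\begin{proof}
The expression in braces is $\Phi(g,h)$ for $g=1_B$ and $h_i=1_{(z_i,1]}$. The last step of the preceding proof preserves pairs of this form, so we may assume that $L$ is finite.

An antichain in $\mathcal{P}$ is the set of corners of its join, so it has at most two elements by Lemma~\ref{lemm-nu}(i). By Dilworth's theorem, $\mathcal{P}$ is a union of two chains. Put $D_p=\{y:p\in\partial y\}$ and $U_p=\{y:y\geq p\}$. Every nonempty set in \eqref{eq-LP} is a singleton, a set $D_p$ or a set $U_p$. We have $D_p\subseteq U_p$. For primes $p<q$ we also have $U_q\subseteq U_p\setminus D_p$, because a prime below $y$ lies below a corner of $y$.

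Thus the sets belonging to one chain, together with the singletons, form a laminar family: any two are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular~\cite[Chapter~41]{Sch03}. Hence the dual of \eqref{eq-LP} has an integral optimal solution. Its costs are nonnegative, so we may replace every positive entry by $1$ and keep, for each $i$, only the smallest $t$ with $a_{i,t}=1$. The resulting pair has the required form.
\end{proof}

The next example shows where the total variation $\mathbb{V}$ of~\cite{KMS24,OSZ24} comes from.

\begin{exa}
Let $\phi$ be an increasing homeomorphism of $[0,1]$ and let $L=\{(t,\phi(t),s):t,s\in[0,1]\}$. We use $(t,s)$ as coordinates on this surface, so that $\Gamma(t,s)$ is the distribution function of $\nu$. For $t,s>0$, the corners of $(t,s)$ are $(t,0)$ and $(0,s)$.

Let $x=(b,\phi(a),w)$ with $a\leq b$. Then $\lambda_x$ is $1_{[0,b]}{\rm d}t+1_{[0,a]}{\rm d}\phi$ on the first axis and $1_{[0,w]}{\rm d}s$ on the second. The second margin of $\nu$ is uniform, so in \eqref{eq-two} it is optimal to take $z_3=1$ and to let $B$ meet the second axis in $(w,1]$. Put $r=\min\{z_1,\phi^{-1}(z_2)\}$. The best choice of $B$ on the first axis turns the first two terms into the mass $m(r)$ that the minimum of the measures ${\rm d}\Gamma(\cdot,w)$ and $\lambda_x$ gives to $[0,r]$. By (E2),
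\[
m(r)=\frac12\Big(r-a+\Gamma(a,w)+\Gamma(r,w)-\mathbb{V}_a^r\big({\rm id}-\Gamma(\cdot,w)\big)\Big)\qquad(a\leq r\leq b),
\]
and $m(r)=m(b)$ for $r\geq b$. If $r<b$, then $z_2=\phi(r)$. Therefore
\[
\oC(b,\phi(a),w)=\min\Big\{m(b),\ \min_{r\in[a,b]}\big(m(r)+\phi(r)-\Gamma(r,1)\big)\Big\}.
\]
For $w=1$, the inner expression increases with $r$ by (E2), so the result is $\min\{m(b),\phi(a)\}$. This is the formula of~\cite{OSZ24} below the curve. The formula above the curve follows by exchanging the first two coordinates.
\end{exa}

Formula \eqref{eq-two} can fail for breadth $3$.

\begin{exa}
Let $L=\{\bz\}\cup\{\frac13,1\}^3$, and let $\Gamma$ come from a copula under which exactly one coordinate is at most $\frac13$. Let $p_i$ have $i$-th coordinate $1$ and other coordinates $\frac13$. Then $\nu$ is uniform on the three points $p_i\vee p_j$ with $i<j$, and $\lambda_x(p_i)=\frac13$ for $x=(\frac23,\frac23,\frac23)$. The measure $\nu/2$ satisfies \eqref{eq-LP}, while $g=\frac12 1_{\{p_1,p_2,p_3\}}$ and $h=0$ give $\Phi(g,h)=\frac12$. Hence $\oC(x)=\frac12$.

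In \eqref{eq-two}, each index $i$ with $p_i\in B$ or $z_i<1$ costs at least $\frac13$, and a single such index leaves mass $\frac13$ in the first term. So the right-hand side is $\frac23$.
\end{exa}

For the infimum, a set and a point suffice in every breadth.

\begin{thrm}\label{thrm-inf}
Let $L$ be a closed sublattice, let $\Gamma$ satisfy {\rm(E1)--(E3)}, and let $x\in[0,1]^d$. Then $\uC(x)$ is the supremum of
\[
\Psi(z,B)=\nu\{y:y\leq z,\ \partial y\cap B=\emptyset\}+\kappa(B)-\lambda_x(B)-\|(z-x)^+\|
\]
over all $z\in L$ and all Borel sets $B\subseteq\{p\in L:p\leq z\}$.
\end{thrm}
\begin{proof}
\emph{Lower bound:} Let $X$ have copula $C\in\CG$, and put $Y=\gamma(X)$ and $N=\#(\partial Y\cap B)$. We claim that
\begin{align*}
1_{\{X\leq x\}}\geq{}&1_{\{Y\leq z,\ N=0\}}+N\\
&-\#\{i:X_i\leq x_i,\ \gamma_i(X_i)\in B\}-\#\{i:x_i<X_i\leq z_i\}.
\end{align*}
Each corner of $Y$ in $B$ equals $\gamma_i(X_i)$ for some $i$. This index satisfies $X_i\leq z_i$, so it is counted in one of the last two terms. Hence the right-hand side is at most $0$ when its indicator vanishes. When the indicator is $1$, we have $X\leq z$ and $N=0$, so the right-hand side is at most $1-\#\{i:X_i>x_i\}$. This proves the claim, and taking expectations gives $C(x)\geq\Psi(z,B)$.

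\emph{Equality for finite $L$:} For $p\in\mathcal{P}$, put
\[
\beta(p)=(\kappa(p)-\lambda_x(p))^+,\qquad\alpha(p)=\lambda(p)-\lambda_x(p)-\beta(p).
\]
Then $\alpha(p)\geq0$ by Lemma~\ref{lemm-nu}(iii), and $\kappa(p)+\alpha(p)\leq\lambda(p)$. The high slots with label $p$ have total length $\alpha(p)+\beta(p)$.

Consider a network with two supply nodes for each $p\in\mathcal{P}$. One has supply $\beta(p)$ and is joined to all $y\in L$ with $p\in\partial y$. The other has supply $\alpha(p)$ and is joined to all $y\geq p$. The arcs have unlimited capacity, and the node $y$ can absorb at most $\nu(y)$. Let $m$ be the value of a maximum flow, and let $Y$ have law $\nu$. The flow gives pairwise disjoint events
\[
E_p\subseteq\{p\in\partial Y\},\qquad E_p'\subseteq\{p\leq Y\}\qquad(p\in\mathcal{P})
\]
of total probability $m$, with $\PP(E_p)\leq\beta(p)$ and $\PP(E_p')\leq\alpha(p)$. Divide $E_p\cup E_p'$ among the high slots with label $p$. Then divide the rest of $\{p\in\partial Y\}$ among the unused lengths of all slots with label $p$, as $\kappa(p)+\alpha(p)\leq\lambda(p)$ permits. Lemma~\ref{lemm-slot} with $K=\emptyset$ gives $\uC(x)\leq1-m$.

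By the max-flow min-cut theorem, there is a set $A\subseteq L$ with
\[
m=\nu(L\setminus A)+\beta\Big(\mathcal{P}\cap\bigcup_{y\in A}\partial y\Big)+\alpha\{p\in\mathcal{P}:p\leq y\text{ for some }y\in A\}.
\]
Let $z$ be the join of $A$, with $z=\bz$ if $A$ is empty. The last set in the display is then $\{p\in\mathcal{P}:p\leq z\}$. By \eqref{eq-adj}, its mass under $\alpha+\beta$ is $\|(z-x)^+\|$. Let $B$ consist of all $p\leq z$ in $\mathcal{P}$ that have $\beta(p)>0$ and are not corners of any point of $A$. Then $\beta(B)=\kappa(B)-\lambda_x(B)$, and
\[
\uC(x)\leq1-m=\nu(A)+\beta(B)-\|(z-x)^+\|\leq\Psi(z,B).
\]

\emph{Equality in general:} Let $(z,B')$ be optimal for a finite sublattice $L'\subseteq L$, and put $B=\{p\in L:\gamma'(p)\in B'\}$. All points of $B$ lie below $z$, and $\lambda_x(B)=\lambda_x'(B')$. We have $y\leq z$ if and only if $\gamma'(y)\leq z$. By Lemma~\ref{lemm-corner}(ii), $\#(\partial y\cap B)\geq\#(\partial'\gamma'(y)\cap B')$. Since $1_{\{y\leq z,\ N=0\}}+N$ is increasing in the integer $N\geq0$, it follows that $\Psi(z,B)\geq\underline{C}_{\Gamma|L'}(x)$. Now apply \eqref{eq-finite}.
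\end{proof}

Allowing only $B=\emptyset$ gives $\max_{z\in L}(\Gamma(z)-\|(z-x)^+\|)$, which is the smallest quasi-copula with the given values~\cite{LP17,T11}. For a curvilinear section this is the Bertino copula, so that only the upper quasi-copula bound needs a correction (see~\cite{OSZ24}). On other sublattices the lower bound may need one too.

\begin{exa}
Let $L$ consist of $\bz$, $\bo$ and the four points $(u_1,u_2,\frac12)$ with $u_1,u_2\in\{\frac12,1\}$. It has breadth $2$, so $\Gamma=W|L$ extends to a copula by Corollary~\ref{corl-k}. At $x=(\frac12,\frac12,1)$, the smallest quasi-copula with these values equals $W(x)=0$.

The measure $\nu$ has mass $\frac12$ at $\bo$ and at $(1,1,\frac12)$. Let $B$ consist of the two corners $(1,\frac12,\frac12)$ and $(\frac12,1,\frac12)$ of the latter point. Then $\Psi(\bo,B)=\frac12+1-0-1=\frac12$, and hence $\uC(x)=M(x)=\frac12$.
\end{exa}

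\section{Coincidence of the pointwise bounds of $\CG$ and $\mathbb{Q}_\Gamma^{k+1}$}\label{Sec-Coin}

Denote by $\mathbb{Q}_\Gamma^n$ the set of all $n$-increasing quasi-copulas that agree with $\Gamma$ on $L$, so that $\mathbb{Q}^1_\Gamma\supseteq\mathbb{Q}^2_\Gamma\supseteq\dots\supseteq\mathbb{Q}^d_\Gamma=\CG$. In this section, we show that the pointwise bounds of these sets stop changing at a level that is controlled by the breadth of $L$, whatever the value of $d$.

\begin{thrm}\label{thrm-coin}
Let $L$ be a closed sublattice of breadth $k$, and let $\Gamma$ satisfy {\rm(E1)--(E3)}. Then $\mathbb{Q}_\Gamma^{k+1}$ and $\CG$ have the same pointwise supremum and the same pointwise infimum.
\end{thrm}
\begin{proof}
Let $Q\in\mathbb{Q}_\Gamma^{k+1}$ and $x\in[0,1]^d$, and write $\mu=\mu_Q$. We must show that $\uC(x)\leq Q(x)\leq\oC(x)$. By \eqref{eq-finite}, we may assume that $L$ is finite, of breadth at most $k$. The fibres $F_y$ have order $k$ and satisfy $\mu(F_y)=\nu(y)$. We use Lemma~\ref{lemm-order} repeatedly.

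\emph{Supremum:} Put $\sigma(y)=\mu(F_y\cap(\bz,x])\geq0$, so that $\sigma\{y:y\leq z\}=Q(z\wedge x)$ for $z\in L$. We check \eqref{eq-LP}. Since $F_y\setminus(\bz,x]$ has order $k+1$, we have $\sigma(y)\leq\nu(y)$. By \eqref{eq-sandwich}, (Q2) and \eqref{eq-label},
\[
\sigma\{y:p\in\partial y\}\leq Q((p\vee p^-)\wedge x)-Q(p^-\wedge x)\leq\lambda_x(p).
\]
Let $t\geq x_i$, and let $z$ be the greatest point of $L$ with $z_i\leq t$. Since $Q$ is supermodular,
\[
\nu\{y:y_i\leq t\}+\sigma\{y:y_i>t\}=Q(z)+Q(x)-Q(z\wedge x)\leq Q(z\vee x)\leq t.
\]
Thus $\sigma$ is feasible, and $Q(x)=\sigma(L)\leq\oC(x)$ by the proof of Theorem~\ref{thrm-sup}.

\emph{Infimum:} By Theorem~\ref{thrm-inf}, it suffices to show that $\Psi(z,B)\leq Q(x)$, and we may assume that $B\subseteq\mathcal{P}$. If $k=1$, then $\partial y=\{y\}$ and $\kappa=\nu$, so $\Psi(z,B)\leq Q(z)-\|(z-x)^+\|\leq Q(x)$. Let $k\geq2$, so that $Q$ is $3$-increasing. Note that if $S$ has order $1$, then $\mu(F_y\cap S)\geq0$ for all $y$. Hence $\mu(\,\cdot\cap S)$ is monotone on unions of fibres.

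Let $E$ be the union of the fibres $F_y$ with $y\leq z$ and $\partial y\cap B=\emptyset$. For a slot $c$ of coordinate $i$, put
\[
H_c=\{u\in(\bz,\bo]:u_i\in c\},\qquad N_c=\{u\in(\bz,z]:u_l\leq x_l\text{ for all }l<i\}.
\]
These sets have orders $1$ and $0$, and $\mu(H_c)=|c|$. As $c$ runs over the high slots with label at most $z$, the sets $N_c\cap H_c$ partition $(\bz,z]\setminus(\bz,x]$. Therefore
\begin{equation}\label{eq-split}
\mu(E)\leq Q(x)+\sum_c\mu(E\cap N_c\cap H_c).
\end{equation}
We bound the terms with a given label $p$, distinguishing two cases.
\begin{itemize}
\item[\rm(a)] $p\notin B$.

Since $H_c\setminus N_c$ has order $2$, we have $\mu(E\cap N_c\cap H_c)\leq\mu(N_c\cap H_c)\leq|c|$. These terms sum to at most $\lambda(p)-\lambda_x(p)$.

\item[\rm(b)] $p\in B$.

Let $G$ be the set of all $u\in(\bz,\bo]$ with $\gamma_i(u_i)>p$ for some $i$. Its complement is a rectangle $(\bz,w]$, so $G$ has order $1$. By Lemma~\ref{lemm-corner}(i), $G$ is the union of those fibres $F_y$ for which $y$ has a corner strictly above $p$. If $c$ has label $p$ and $u\in H_c$, the same lemma shows that $p\in\partial\gamma(u)$ if and only if $u\notin G$. Hence $E\cap H_c\subseteq G$, and
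\[
\mu(E\cap N_c\cap H_c)\leq\mu(G\cap N_c\cap H_c)\leq\mu(G\cap H_c).
\]
The last step holds because $(G\cap H_c)\setminus N_c$ has order $3$.

Now let $c$ run over all slots with label $p$, low or high. The sets $H_c\setminus G$ have union $\{u:p\in\partial\gamma(u)\}$, whose mass is $\kappa(p)$. Make them disjoint by assigning $u$ to the first coordinate $i$ with $\gamma_i(u_i)=p$. If $\gamma_l$ takes the value $p$, it does so on an interval with right endpoint $w_l$. So each $H_c\setminus G$ is replaced by its intersection with a set of order $0$, and the part removed has order $2$. It follows that $\kappa(p)\leq\sum_c\mu(H_c\setminus G)$, \emph{i.e.},
\[
\sum_c\mu(G\cap H_c)\leq\lambda(p)-\kappa(p).
\]
Every summand is nonnegative, so the terms of \eqref{eq-split} with label $p$ sum to at most $\lambda(p)-\kappa(p)$.
\end{itemize}
Since $\sum_{p\leq z}(\lambda(p)-\lambda_x(p))=\|(z-x)^+\|$, we conclude that
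\[
\mu(E)\leq Q(x)+\|(z-x)^+\|+\lambda_x(B)-\kappa(B),
\]
which is the inequality $\Psi(z,B)\leq Q(x)$.
\end{proof}

The number $k+1$ cannot be lowered for any $k$. For $k=1$, this is shown by the curvilinear sections in~\cite[Section~5]{OSZ24} whose supremum differs from the greatest quasi-copula. The next example covers the remaining cases.

\begin{exa}
Let $k\geq2$ and $d=2k$, and write points as $(u,v)$ with $u,v\in[0,1]^k$. Put $\ell(t)=\min\{kt,1\}$ and $r(t)=(kt-1)^+/(k-1)$, so that $r\leq\ell$ and $\ell(t)+(k-1)r(t)=kt$. Define $Q$ by
\begin{align*}
kQ(u,v)={}&\prod_ir(u_i)\prod_i\ell(v_i)+\sum_{j=1}^k\ell(u_j)\prod_{i\neq j}r(u_i)\prod_ir(v_i)\\
&-\prod_ir(u_i)\prod_ir(v_i).
\end{align*}
Then $Q$ satisfies (Q1). Let at most $k$ coordinates vary. If no $v_i$ varies, combine the negative term with the first term. Otherwise some $u_j$ is fixed, and we combine the negative term with the $j$-th summand. In both cases, $Q$ becomes a sum of products of nonnegative increasing functions of the varying coordinates. Hence every axis-parallel $n$-box with $n\leq k$ has nonnegative volume. The cases $n=1,2$ together with (Q1) imply (Q2), so $Q$ is a $k$-increasing quasi-copula.

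Let $L$ consist of $\bz$ and all $(u,v)$ with $u,v\in\{\frac1k,1\}^k$ and $u\leq v$, and let $\Gamma=Q|L$. Apart from $\bz$, the lattice $L$ is a product of $k$ chains. It has breadth $k$, and $\CG\neq\emptyset$ by Corollary~\ref{corl-k}.

Let $(U,V)$ have a copula in $\CG$. The function $\Gamma$ vanishes when $u_i=u_j=\frac1k$ for some $i\neq j$, so the events $\{U_j\leq\frac1k\}$ form a partition up to null sets. It also vanishes when $u_j=v_j=\frac1k$, so $V_j>\frac1k$ almost surely on the $j$-th event. At the point $x$ with $u=(1,\dots,1)$ and $v=(\frac1k,\dots,\frac1k)$, we therefore have $\oC(x)=0$, whereas $Q(x)=\frac1k$.
\end{exa}

Since $\CG$ is convex, every number between $\uC(x)$ and $\oC(x)$ is the value at $x$ of one of its members. Corollary~\ref{corl-k} and Theorem~\ref{thrm-coin} thus give the following result.

\begin{corl}
Let $Q$ be a $(k+1)$-increasing quasi-copula, let $L$ be a closed sublattice of breadth $k$, and let $x\in[0,1]^d$. Then some copula agrees with $Q$ on $L\cup\{x\}$.
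\end{corl}

\end{document}
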